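# A Short Convergence Proof For Repperger's Matrix Square Root Algorithm With Application To A Priori Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Repperger's theorem on the continued fraction for the square root of a symmetric matrix $S$ with $S-I$ positive definite. The theorem states that the even iterates increase strictly to $S^{1/2}$ and the odd iterates decrease strictly to it. Scaling extends it to every positive definite matrix. In an eigenbasis of $S$, the whole theorem follows from one elementary identity: each pass through the recursion multiplies the error by a positive number bounded by a constant less than one. The same identity gives an explicit geometric error bound. Two examples are included.

## I. Introduction

Square roots of positive definite matrices arise in control and estimation when covariance equations are written in factored form. With this use in mind, Repperger [1] introduced a matrix continued fraction whose iterates lie alternately below and above the root. His main result, Theorem 2 of [1], asserts these bounds together with convergence. The argument there uses seven lemmas, several inductions in the matrix order, and a convergence theorem for monotone sequences of operators.

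Several other approaches apply to iterations of this kind. The scalar iteration is the classical ladder of Theon [2], and its alternating convergence is an exercise in Rudin [3]. Fixed point arguments for ladder networks of positive operators were given by Anderson, Morley and Trapp [4]. Sra [5] used the Thompson metric for a related iteration due to Ando, and Oviedo, Lara and Dalmau [6] took the same approach to a one-step form of the present recursion. The shortest earlier route known to me is the closed form obtained from the Cayley transform, which is classical for scalars and appears for matrices in Lin and Chiang [7, Lemma 4.1].

The proof given here keeps only the first step of that closed form calculation. Its ingredients, diagonalization and the factoring of the error of a linear fractional map, are standard, and no priority is claimed for them. The simplification comes from noticing that when the indices advance by two, this one factorization already gives the side, the monotonicity and the limit of the iterates. The only outside result used is the spectral theorem for symmetric matrices.

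The paper has three parts. Part I works a scalar example and proves the identity (Theorem 1). Part II states the matrix theorem (Theorem 2), works a matrix example, and gives an error bound (Theorem 3). Part III compares the proof with the earlier methods. Theorem 1 and Appendix A together form the complete proof of the main theorem.

## II. Part I: A Scalar Example And The Error Identity

For $x>1$, the scalar algorithm computes $x$ from $x^2$ by

$$
r_0=1,\qquad r_1=\frac{x^2+1}{2},\qquad r_{N+2}=f(r_N), \tag{1}
$$

where

$$
f(r)=1+\left[\frac{2}{x^2-1}+\frac{1}{1+r}\right]^{-1}. \tag{2}
$$

**Example (1):** For $x^2=25$ the first iterates and their errors are as follows.

| $N$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $r_N$ | $1$ | $13$ | $19/7$ | $97/13$ |
| $r_N-5$ | $-4$ | $8$ | $-16/7$ | $32/13$ |

From $N$ to $N+1$ the error can grow in size. From $N$ to $N+2$ it keeps its sign and shrinks, here by the factors $4/7$ and $4/13$. Theorem 1 shows that this always happens.

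**Theorem 1:** If $x>1$ and $r>0$, then

$$
f(r)-x=\theta\,(r-x),\qquad\text{where}\qquad 0<\theta=\frac{(x-1)^2}{x^2+1+2r}<\Big(1-\frac1x\Big)^2<1. \tag{3}
$$

**Proof:** Add the two fractions in (2) and take out the factor $x-1$:

$$
f(r)-x=(x-1)\left[\frac{(x+1)(1+r)}{x^2+1+2r}-1\right]=(x-1)\,\frac{(x-1)(r-x)}{x^2+1+2r}.
$$

The bounds on $\theta$ hold because its denominator exceeds $x^2$. Q.E.D.

## III. Part II: The Matrix Algorithm And Its Convergence

For real symmetric matrices, $A<B$ means that $B-A$ is positive definite, and $A\le B$ means that $B-A$ is positive semidefinite. The symbol $\|\cdot\|$ denotes the spectral norm, and $S^{1/2}$ is the positive definite square root of $S$.

As in [1], where the matrix is called $S_1$, assume that $S>I$. The algorithm, in the form used in Appendix A of [1], is

$$
R_0=I,\qquad R_1=\tfrac12(S+I), \tag{4a}
$$

$$
R_{N+2}=I+\left[\,2(S-I)^{-1}+(I+R_N)^{-1}\right]^{-1},\qquad N\ge0. \tag{4b}
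$$

**Theorem 2 (Repperger):** Let $S$ be real symmetric with $S>I$. Then every $R_N$ is well defined and symmetric,

$$
\lim_{N\to\infty}R_N=S^{1/2}, \tag{5a}
$$

and

$$
R_0<R_2<R_4<\cdots<S^{1/2}<\cdots<R_5<R_3<R_1. \tag{5b}
$$

Appendix A contains the proof.

Reference [1] also allows the weaker assumption $S>\epsilon^2I$ for some $\epsilon>0$, which every positive definite matrix satisfies. In that case, apply Theorem 2 to $S/\epsilon^2$ and multiply the iterates by $\epsilon$. This gives (5a) and (5b) for the sequence

$$
T_0=\epsilon I,\qquad T_1=\frac{S+\epsilon^2I}{2\epsilon},\qquad
T_{N+2}=\epsilon I+\left[\,2\epsilon(S-\epsilon^2I)^{-1}+(\epsilon I+T_N)^{-1}\right]^{-1}.
$$

## IV. A Numerical Example And An A Priori Error Bound

**Example (2):** Let

$$
S=\begin{bmatrix}5&2\\2&8\end{bmatrix}=4P+9P',\qquad
P=\frac15\begin{bmatrix}4&-2\\-2&1\end{bmatrix},\qquad P'=I-P.
$$

Here $P$ and $P'$ are the orthogonal projections onto the eigenspaces of $S$. Each iterate is a combination of them, with the following coefficients.

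| | $R_0$ | $R_2$ | $S^{1/2}$ | $R_3$ | $R_1$ |
|---|---|---|---|---|---|
| $P$ | $1$ | $13/7$ | $2$ | $41/20$ | $5/2$ |
| $P'$ | $1$ | $7/3$ | $3$ | $17/5$ | $5$ |

Both rows increase, as (5b) requires.

Repperger estimates the root by the midpoint of two consecutive iterates and bounds the error by their difference. Theorem 1 bounds that difference before any iterate is computed.

**Theorem 3:** Let $S$ be real symmetric with $S>I$. Choose any $\mu\ge\|S\|^{1/2}$ and put $c=(1-1/\mu)^2$. Then for every $k\ge0$,

$$
0<R_{2k+1}-R_{2k}\le\tfrac12\,c^k\,(S-I), \tag{6a}
$$

$$
\left\|\tfrac12(R_{2k}+R_{2k+1})-S^{1/2}\right\|\le\tfrac14\,c^k\,\|S-I\|. \tag{6b}
$$

Appendix B contains the proof. In Example (2), take $\mu=3$ and $k=1$. The eigenvalues of $R_3-R_2$ are $27/140$ and $16/15$, and (6a) bounds them by $2/3$ and $16/9$.

## V. Part III: Comparison With Earlier Methods

**The original argument.** In [1], the monotonicity of each subsequence, boundedness, interlacing and equality of the two limits are treated in separate lemmas. The last of these argues from the alternating sign of $R_{N+1}-R_N$, which by itself does not force the limits to agree. None of those lemmas is used here.

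**The closed form.** The map $f$ is the second iterate of $r\mapsto(r+x^2)/(r+1)$, whose matrix version is studied in [6,7]. Reduced to its essentials, the Cayley transform proof of Theorem 2 diagonalizes $S$ and then takes four steps:

1. Factor $f(r)-x$, as in (3).
2. Factor $f(r)+x$ in the same way.
3. Divide, and use both starting values to obtain
$$
\frac{r_N-x}{r_N+x}=\left(\frac{1-x}{1+x}\right)^{N+1}.
$$
4. Solve for $r_N$, and carry the order and the limit back through the map $t\mapsto x(1+t)/(1-t)$.

The present proof replaces steps 2, 3 and 4 by the inequality $x^2+1+2r>x^2$. It gives up the explicit formula for $r_N$, which Theorem 2 does not require. The same shortcut is not available for the one-step map, whose error factor $(1-x)/(1+r_N)$ equals $-2$ at the start of Example (1).

**Monotone limits.** The usual treatment of the scalar exercise [3] finds the sign of $r_N-x$ and then the sign of $r_{N+2}-r_N$. It next invokes monotone convergence, passes to the limit in the recursion, and solves the fixed point equation. Equation (3) does the work of all of these steps and also supplies a rate.

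**Metric contraction.** The arguments in [5,6] use the Thompson metric, inequalities for it under addition and inversion, and Banach's fixed point theorem. They address convergence, so the strict bounds (5b) would need a further argument.

Order and metric methods such as [4,5] have the advantage of applying to matrices that do not commute. Diagonalization works here because (4) involves only the single matrix $S$. The separate Riccati result of [1], its Theorem 4, has coefficients that need not commute and is not treated in this paper.

## VI. Summary and Conclusions

For a symmetric matrix $S>I$, and after scaling for any positive definite matrix, the convergence of Repperger's algorithm and all of its strict upper and lower bounds follow from the single scalar identity (3). The identity also gives a geometric error bound that can be evaluated in advance.

## Appendix A

**Proof of Theorem 2:** An orthogonal change of basis preserves (4) and (5), so we may take $S$ to be diagonal. Then (4) acts on each diagonal entry separately, and inequalities and limits of diagonal matrices are read entry by entry. It therefore suffices to treat one entry $x^2$ with $x>1$, for which (4) becomes (1).

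By (2), $f$ is defined and positive for every $r>0$. Hence all $r_N$ exist and are positive. By Theorem 1, the error $r_{N+2}-x$ is the error $r_N-x$ times a positive factor smaller than the constant $(1-1/x)^2<1$. The two starting errors are

$$
r_0-x=1-x<0,\qquad r_1-x=\tfrac12(x-1)^2>0.
$$

So the even errors are negative and increase strictly to zero, while the odd errors are positive and decrease strictly to zero. This proves (5a) and (5b). Q.E.D.

## Appendix B

**Proof of Theorem 3:** Work with one diagonal entry as in Appendix A. Since $1<x\le\mu$, every factor $\theta$ in (3) is less than $c$. Hence

$$
0<x-r_{2k}\le c^k(x-r_0),\qquad 0<r_{2k+1}-x\le c^k(r_1-x).
$$

Adding these and using $r_1-r_0=\tfrac12(x^2-1)$ gives (6a). The number $x$ lies between $r_{2k}$ and $r_{2k+1}$, so its distance from their midpoint is at most $\tfrac14c^k(x^2-1)$. Taking the maximum over the diagonal entries gives (6b). Q.E.D.

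## References

[1] D. W. Repperger, "An Algorithm For Computing Matrix Square Roots With Application To Riccati Equation Implementation," Aerospace Medical Research Laboratory, Wright-Patterson Air Force Base, Ohio.

[2] M. Haines and J. Sorensen, "The Root of the Matter: Approximating Roots with the Greeks," *Convergence*, Mathematical Association of America.

[3] W. Rudin, *Principles of Mathematical Analysis*, 3rd ed., McGraw-Hill, 1976, Chapter 3, Exercise 17.

[4] W. N. Anderson, Jr., T. D. Morley and G. E. Trapp, "Ladder networks, fixpoints, and the geometric mean," *Circuits, Systems and Signal Processing* 2 (1983), 259–268.

[5] S. Sra, "On the matrix square root via geometric optimization," arXiv:1507.08366.

[6] H. Oviedo, H. Lara and O. Dalmau, "Scaled Fixed Point Algorithm for Computing the Matrix Square Root," arXiv:2002.08471.

[7] M. M. Lin and C.-Y. Chiang, "An iterative method for solving the stable subspace of a matrix pencil and its application," arXiv:1609.00581.
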